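\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hmargin=1.25in,vmargin=1.15in]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\nor}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Synchronization and Regularization:\\ The Limits of Calibration by Coupled Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast noise on the inputs of a learning system acts as a quadratic penalty, and Bouvrie and Slotine proposed that synchronizing the noise sources calibrates this penalty. We determine how far the mechanism reaches for identical Ornstein--Uhlenbeck sources with non-negative diffusive coupling. When network size and noise amplitude are free, the penalties that symmetric coupling can approach form exactly the correlation cone. For directed coupling we classify the entire dependence on the coupling gain: the limits are exactly the rescaled Laplace transforms of measures with completely positive values. In particular, regularization can grow like any power of the gain over any fixed range, although it never falls faster than inversely. We then find the cost of such behavior in a finite network. For the ridge parameter to rise and fall $k$ times by a factor $R\geq 64$ as the gain increases, $\Theta(kR)$ noise sources are necessary and sufficient. The lower bound holds for every directed network.
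\end{abstract}

\section{Introduction}
Training on noisy inputs is a form of Tikhonov regularization~\citep{Bishop95}. \citet{BS13} observed that this gives a neural system a way to adjust its own regularization, namely by coupling the sources of the noise. If $m$ sources of amplitude $\gamma$ and leak $\eta$ interact through a symmetric Laplacian $L$ with gain $\kappa$, then a downstream regression acquires the ridge parameter
\begin{equation}\label{eq:source}
\lambda(\kappa)=\gamma^2\trace(\kappa L+\eta I)^{-1}.
\end{equation}
More synchrony therefore means less regularization. They also showed that noise on the dictionary of a predictive coding network~\citep{RB99} produces a matrix-valued penalty, which again depends on the coupling. These results do not say how much control the mechanism offers. Which penalties can it produce? How can the penalty depend on the gain if connections need not be reciprocal? And how large must a network be to realize a complicated dependence?

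The closest work that we know of studies the fluctuations of a given network. \citet{Masuda10} express the collective fluctuations of a strongly coupled directed network through the left null vector of its Laplacian, and find that they need not shrink as the network grows. \citet{Young10} and \citet{JO19} analyze steady-state disagreement in noisy consensus, and \citet{Boege24} study the conditional independences that a graph forces on a stationary diffusion. In the symmetric case the stationary covariance is a potential matrix~\citep{DMS14}, whose entries count spanning forests~\citep{CS97}. Our questions concern the set of all networks, and the whole range of gains at once.

In this paper we answer the three questions for the averaged model with non-negative weights (Section~\ref{sec:model}). Up to limits, symmetric networks produce exactly the weighted sums of squared group totals, and some of these require an input dimension quadratic in the size of the code (Section~\ref{sec:sym}). For directed networks we give a necessary and sufficient condition for a matrix-valued function of the gain to be a limit of calibration curves (Section~\ref{sec:dir}). The condition allows regularization to change direction any number of times.

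Our main result is a sharp bound on the number of sources that this takes (Section~\ref{sec:size}). For $k$ reversals of height $R\geq 64$, the smallest network has size $kR$ up to absolute constants. Counting degrees of freedom does not explain this, since $m$ sources have about $m^2$ free weights. The proof shows instead that reversals use up slow modes, and that every mode held in reserve for a later reversal raises the regularization at earlier gains.

\section{Regularization from a network of noise sources}\label{sec:model}
Let $W_{ij}\geq 0$ be the strength with which source $i$ is pulled towards source $j$, and let $L=\diag(W\one)-W$. We do not assume that $W$ is symmetric. The noise $Z_t\in\bbR^m$ obeys
\begin{equation}\label{eq:noise}
dZ_t=-\frac1\varepsilon(\kappa L+\eta I)Z_t\,dt+\frac{\sqrt2\,\gamma}{\sqrt\varepsilon}\,dB_t .
\end{equation}
The leak can be absorbed by rescaling $L$, $\gamma$ and $\varepsilon$, so we fix $\eta=1/2$. We write $v=\gamma^2/\eta$ for the variance of an uncoupled source. The matrices $P_t=e^{-tL}$ are the transition matrices of a random walk which jumps from $i$ to $j$ at rate $W_{ij}$. The stationary law of~\eqref{eq:noise} is a centered Gaussian with covariance
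\begin{equation}\label{eq:cov}
\Sigma(\kappa)=\frac v\kappa\int_0^\infty e^{-t/\kappa}P_tP_t^\top\,dt .
\end{equation}

\subsection{The averaged penalty}
Suppose that $pq$ distinct sources form the entries of a $p\times q$ matrix $N$, which is added to a dictionary $U$. Any remaining sources are called \emph{upstream}. As in \citet{BS13}, we work in the limit $\varepsilon\to0$, where the learner sees its objective averaged over the stationary noise:
\[
\bbE\nor{y-(U+N)r}^2=\nor{y-Ur}^2+r^\top D(\kappa)\,r,\qquad D(\kappa):=\bbE[N^\top N].
\]
Thus $D(\kappa)$ is the sum, over the rows of $N$, of the corresponding $q\times q$ principal submatrices of $\Sigma(\kappa)$. We call $\kappa\mapsto D(\kappa)$, $\kappa>0$, the \emph{calibration curve} of the network.

Scalar regression on $m$ noisy observations is the case $q=1$, $p=m$. Its ridge parameter is
\begin{equation}\label{eq:f}
\lambda(\kappa)=vf(\kappa),\qquad f(\kappa):=\frac1\kappa\int_0^\infty e^{-t/\kappa}\nor{P_t}_F^2\,dt=\int_0^\infty e^{-t}\nor{P_{\kappa t}}_F^2\,dt ,
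\end{equation}
where $\nor{\cdot}_F$ is the Frobenius norm. For symmetric $L$ this is~\eqref{eq:source}.

\subsection{The role of direction}
Each row of $P_t$ is a probability vector, so~\eqref{eq:f} gives, for every network,
\begin{equation}\label{eq:basic}
1\leq f(\kappa)\leq m,\qquad \kappa f(\kappa)\ \text{is non-decreasing}.
\end{equation}
If the network is balanced, meaning $L^\top\one=0$, then $P_t$ is doubly stochastic and is a Euclidean contraction. In that case $\nor{P_t}_F$ and $f$ are non-increasing, as they are for symmetric coupling.

Without balance this fails. Let $m-1$ sources each be pulled towards a single leader with unit weight. Then
\[
f(\kappa)=m-(m-1)\frac{2\kappa}{(1+\kappa)(1+2\kappa)},
\]
while the correlation between two followers is $2\kappa^2/(1+\kappa+2\kappa^2)$. For $\kappa>1/\sqrt2$, correlation and regularization increase together.

Some networks below are not connected. Calibration curves depend continuously on $W$, so small weights may always be added to connect them.

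\section{Symmetric coupling imposes group penalties}\label{sec:sym}
Two closed convex cones of $q\times q$ matrices will appear. They are the \emph{correlation cone}~\citep{DL97} and the \emph{completely positive cone}~\citep{BSM03},
\[
\COR_q=\Bigl\{\sum_{S\subseteq\{1,\dots,q\}}c_S\one_S\one_S^\top: c_S\geq0\Bigr\},\qquad
\CP_q=\Bigl\{\sum_{j=1}^n u_ju_j^\top: n\geq1,\ u_j\in[0,\infty)^q\Bigr\}.
\]
A matrix in $\COR_q$ defines the penalty $\sum_Sc_S(\sum_{a\in S}r_a)^2$, which charges the total activity of groups of coding units.

\begin{theorem}\label{thm:sym}
Fix $q\geq1$ and $\kappa>0$, and consider symmetric networks with arbitrary $v>0$.
\begin{enumerate}
\item[(i)] If $p$ is unrestricted, the closure of the set of penalties $D(\kappa)$ is $\COR_q$. This holds both with and without upstream sources.
\item[(ii)] Let $p^*(q)$ be the least $p$ for which the closure is already $\COR_q$, with any number of upstream sources allowed. Then
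\[
\lfloor (q-1)^2/4\rfloor\leq p^*(q)\leq q(q+1)/2 .
\]
\end{enumerate}
\end{theorem}

All proofs are in the Appendix. The inclusion in $\COR_q$ is a direct consequence of the matrix-forest theorem of \citet{CS97}. The theorem says that no other constraint survives when the input is large enough, and that ``large enough'' is of order $q^2$. The constraint is a real one. For instance, the penalty $(r_1+2r_2)^2$ cannot be approached, because every matrix in $\COR_q$ has $D_{12}\leq D_{11}$.

\section{Calibration curves of directed networks}\label{sec:dir}
For directed coupling we can describe the whole curve. A network is \emph{feed-forward} if its graph has no directed cycle. A \emph{$\CP_q$-valued measure} is a matrix $M$ of locally finite measures on $[0,\infty)$ such that $M(J)\in\CP_q$ for each bounded Borel set $J$.

\begin{theorem}\label{thm:dir}
Fix $q\geq1$, and let $m$, $p$ and $v$ be free. For a function $D:(0,\infty)\to\bbR^{q\times q}$ the following are equivalent.
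\begin{enumerate}
\item[(a)] $D$ is a pointwise limit of calibration curves, with upstream sources allowed.
\item[(b)] $D$ is a locally uniform limit of calibration curves of feed-forward networks with no upstream sources.
\item[(c)] There is a $\CP_q$-valued measure $M$ such that
\[
D(\kappa)=\frac1\kappa\int_{[0,\infty)}e^{-t/\kappa}\,M(dt)\qquad\text{for all }\kappa>0 .
\]
\end{enumerate}
\end{theorem}

In the scalar case, the law $\lambda(\kappa)=\kappa^a$ can be approached if and only if $a\geq-1$. For $a>-1$ take $M(dt)=t^a\,dt/\Gamma(a+1)$, and for $a=-1$ take a point mass at zero. Smaller exponents contradict~\eqref{eq:basic}. By comparison, \eqref{eq:source} rules out every $a>0$.

At a fixed gain, the penalties that can be approached are exactly those in $\CP_q$. Moreover, one network can pass arbitrarily close to any prescribed $D_1,\dots,D_n\in\CP_q$, in order, as its gain is raised. To see this, put $M(dt)=D_j\,dt$ on $[K^{2j-1},K^{2j+1})$. Then $D(K^{2j})\to D_j$ as $K\to\infty$.

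The theorem also excludes natural targets. A smoothness penalty $\sum_a(r_a-r_{a+1})^2$ has negative entries, so it cannot be approached. Nor is it enough for a penalty to be positive definite with non-negative entries. A standard example is $\frac74I$ plus the adjacency matrix of the $5$-cycle. In a completely positive decomposition each $u_j$ would have at most two non-zero coordinates. The off-diagonal sum would then be at most the trace, whereas $10>35/4$.

\section{Reversals require large networks}\label{sec:size}
Theorem~\ref{thm:dir} places no bound on the number of sources. We now return to the ridge parameter~\eqref{eq:f}, and ask what can be done with $m$ of them. Say that a network has \emph{$k$ reversals of height $R$} if there are gains $0<\kappa_0<\kappa_1<\dots<\kappa_{2k}$ with
\begin{equation}\label{eq:rev}
\lambda(\kappa_{2h-1})\geq R\max\{\lambda(\kappa_{2h-2}),\lambda(\kappa_{2h})\},\qquad h=1,\dots,k .
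\end{equation}
Two lower bounds are immediate. By~\eqref{eq:basic}, $m\geq R$. Also $\Sigma(\kappa)$ solves a Lyapunov equation, so $\lambda$ is a rational function of degree at most $m(m+1)/2$, and $m$ is at least of order $\sqrt k$. The true requirement is larger.

\begin{theorem}\label{thm:size}
Let $k\geq1$ and $R\geq64$, and let $m^*(k,R)$ be the least size of a network with $k$ reversals of height $R$. Then
\[
10^{-5}\,kR\ \leq\ m^*(k,R)\ \leq\ 10\,kR .
\]
More precisely, every network of $m$ sources satisfying~\eqref{eq:rev} obeys
\begin{equation}\label{eq:budget}
k\ \leq\ 4\cdot10^4\,\frac{\lambda(\kappa_0)}{v}+1+\frac{2\log m}{\log R}.
\end{equation}
\end{theorem}

The upper bound comes from a chain in which large pools alternate with single leaders. As the gain increases, a fixed fraction of the network follows first a pool, which averages its noise, then a leader, which does not, then the next pool, and so on.

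The lower bound has three ingredients. First, each mode of $L$ that is still slow at gain $\kappa_0$ contributes about $v$ to $\lambda(\kappa_0)$, so there are few such modes. Second, a large peak cannot form within a gap of the spectrum. This needs an argument, because the eigenvectors of $L$ may be arbitrarily ill-conditioned. Third, a weakly damped oscillation acts over many scales of the gain, and might seem to give many reversals for the price of one mode. We show that its harmonics force further eigenvalues across an equally long range of scales.

\subsection{Discussion}
Within the model of Section~\ref{sec:model}, we can conclude the following.
\begin{enumerate}
\item The rule that synchrony lowers the ridge parameter extends to balanced networks. In a general directed network it can fail by a factor of order $m$, the largest order that~\eqref{eq:basic} permits.
\item The number of reversals trades off against their height. With $m$ sources, the largest possible product $kR$ over heights $R\geq64$ is of order $m$.
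\item Direction enlarges the available penalties from $\COR_q$ to $\CP_q$. Anything beyond this requires leaving the model, for example by allowing negative weights.
\item Deciding whether a given rational penalty can be approached is NP-hard, for symmetric and for directed coupling. This follows from the hardness of membership in the two cones~\citep{AD91,DL97,DG14}.
\end{enumerate}
We have not optimized the constants in Theorem~\ref{thm:size}, and our lower bound does not cover heights below $64$.

\appendix
\section{Proofs}
We use the matrix-forest theorem~\citep{CS97,CA02} in the following form. A rooted spanning forest is a set of arcs with no cycle and at most one arc leaving each vertex. Its roots are the vertices with no outgoing arc, and its weight is $s^{\#\text{roots}}\prod_{i\to j}W_{ij}$. Then $\det(sI+L)$ is the total weight of all such forests, and the $(i,j)$ entry of the adjugate of $sI+L$ is the total weight of those in which the tree containing $i$ has root $j$.

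\subsection{Proof of Theorem~\ref{thm:sym}}
For symmetric $L$ we have $\Sigma(\kappa)=v(I+2\kappa L)^{-1}$. Sample a rooted forest in proportion to its weight, with $s=1/(2\kappa)$. By symmetry of $W$, given the unrooted forest, the root of each tree is uniform on that tree. Hence
\[
\Sigma(\kappa)=v\,\bbE\sum_{\text{trees }T}\frac{\one_T\one_T^\top}{|T|}.
\]
Restricting to each row of $N$ and summing gives $D(\kappa)\in\COR_q$.

For the converse, partition the sources into clusters $T$ and couple each cluster all-to-all, with weights tending to infinity. Then $\Sigma(\kappa)\to v\sum_T\one_T\one_T^\top/|T|$. By Carath\'eodory's theorem and density, it suffices to approach matrices
\[
D=\sum_{i=1}^{q(q+1)/2}c_i\one_{S_i}\one_{S_i}^\top,\qquad c_i>0,\quad S_i\neq\emptyset .
\]
If upstream sources are allowed, use one row for each $i$. Put the entries $S_i$ of row $i$ in a cluster, padded with upstream sources to size $\lceil v/c_i\rceil$. Put all other entries in one cluster, padded to size $\lceil v^2\rceil$. Letting $v\to\infty$ gives $D$, which proves the upper bound in (ii).

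Without upstream sources, take $v=1/n$ and use $\lfloor nc_i|S_i|\rfloor$ rows for each $i$. In each of these rows let $S_i$ be a cluster. Put all remaining entries of $N$ in a single cluster, which contributes at most $v$ to any entry of the penalty. Letting $n\to\infty$ gives $D$, and proves (i).

It remains to prove the lower bound in (ii), for which we may assume $q\geq3$. The matrix $\Sigma$ is a multiple of the Green function of a killed walk. So $\Sigma_{ab}=h_{ab}\Sigma_{bb}$, where $h_{ab}$ is the probability of reaching $b$ from $a$ before being killed. We have $h_{ab}\leq1$ and $h_{ab}\geq h_{ac}h_{cb}$. Together with symmetry, these show that every principal submatrix $H$ of $\Sigma$ satisfies
\begin{equation}\label{eq:pot}
0\leq H_{ab}\leq H_{aa},\qquad H_{ab}H_{cc}\geq H_{ac}H_{cb}.
\end{equation}
Split the columns into one index $o$ and sets $I,J$ of sizes $\lfloor(q-1)/2\rfloor$ and $\lceil(q-1)/2\rceil$. Let
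\[
D=\sum_{a\in I,\,b\in J}\one_{\{o,a,b\}}\one_{\{o,a,b\}}^\top\in\COR_q .
\]
Suppose $D$ is a limit of penalties with $p$ rows. The contributions of the rows are non-negative and hence bounded. Passing to a subsequence, we can write $D$ as a sum of $p$ symmetric matrices $H$ satisfying~\eqref{eq:pot}.

For $a\in I\cup J$ we have $D_{ao}=D_{aa}$, so $H_{ao}=H_{aa}$ in each summand. For distinct $a,a'\in I$ we have $D_{aa'}=0$, so $H_{ao}H_{oa'}\leq H_{aa'}H_{oo}=0$. Thus each summand has $H_{aa}>0$ for at most one $a\in I$, and likewise for $J$. It therefore has $H_{ab}>0$ for at most one pair in $I\times J$. Since $D_{ab}=1$ for all these pairs, $p\geq|I||J|=\lfloor(q-1)^2/4\rfloor$. \qed

\subsection{Proof of Theorem~\ref{thm:dir}}
Clearly (b) implies (a).

\paragraph{(a) implies (c).}
By~\eqref{eq:cov}, every calibration curve has the form (c), with
\[
M(dt)=v\sum_{i=1}^p\sum_{j=1}^m u_{ij}(t)u_{ij}(t)^\top dt,\qquad u_{ij}(t)=\bigl(P_t((i,a),j)\bigr)_{a=1}^q\in[0,1]^q .
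\]
Here $(i,a)$ is the source in row $i$ and column $a$. Suppose that curves with measures $M_n$ converge pointwise to $D$. The extended continuity theorem~\citep[XIII.1, Theorem 2a]{Feller71} states that if the Laplace transforms of positive measures on $[0,\infty)$ converge to a finite limit on $(0,\infty)$, then the measures converge vaguely to a measure whose transform is that limit. Applied entrywise, it gives the formula in (c) with $M=\lim M_n$. For $Y$ in the dual cone of $\CP_q$, the measures $\trace(YM_n)$ are positive, and hence so is $\trace(YM)$. As $\CP_q$ is closed and convex, $M$ is $\CP_q$-valued.

\paragraph{(c) implies (b).}
The functions satisfying (b) form a set closed under locally uniform limits. This set is a convex cone. Indeed, to combine two curves having $v=1$ with coefficients $c_1,c_2\geq0$, take $\lfloor nc_1\rfloor$ and $\lfloor nc_2\rfloor$ disjoint copies of the networks, set $v=1/n$, and let $n\to\infty$. The integral in (c) is a locally uniform limit of finite Riemann sums with positive sample points. So it suffices to obtain
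\begin{equation}\label{eq:atom}
\kappa^{-1}e^{-\tau/\kappa}\,uu^\top,\qquad \tau>0,\quad u\in[0,1]^q .
\end{equation}

We build a delay line by Erlang's method of stages, and make it wide everywhere except at one point. Fix integers $\ell,w,n\geq1$ and put $\beta=\ell/\tau$. The \emph{core} consists of layers $V_1,\dots,V_\ell,V_*$, each of size $w$, and a single source $o$. The walk moves along
\[
V_1\to V_2\to\dots\to V_\ell\to\{o\}\to V_*
\]
at rate $\beta$, always landing uniformly in the next set, and it stops in $V_*$. Add $n$ rows of \emph{followers}. From a follower in column $a$ the walk jumps at rate $w$. It lands uniformly in $V_1$ with probability $u_a$, and uniformly in $V_*$ otherwise. Place the core in further rows of $N$, padded with isolated sources. This network is feed-forward and has no upstream sources.

Let $\pi(t)=e^{-\beta t}(\beta t)^\ell/\ell!$ and choose $v=(n\int_0^\infty\pi^2)^{-1}$. First let $n\to\infty$. The contribution of the core rows vanishes, and all follower rows contribute equally. Next let $w\to\infty$. For a follower $(i,a)$ and $t>0$ we have $P_t((i,a),o)\to u_a\pi(t)$, while
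\[
\sum_{j\neq o}P_t((i,a),j)\,P_t((i,b),j)\leq\max\{e^{-wt},1/w\}\to0 .
\]
By bounded convergence the curve tends to
\[
\frac{uu^\top}{\kappa}\,\frac{\int_0^\infty e^{-t/\kappa}\pi(t)^2dt}{\int_0^\infty\pi(t)^2dt}
=\frac{uu^\top}{\kappa}\Bigl(1+\frac{\tau}{2\ell\kappa}\Bigr)^{-(2\ell+1)} .
\]
Finally, $\ell\to\infty$ gives~\eqref{eq:atom}. Each of the three limits is locally uniform, because the entries of $\kappa D(\kappa)$ are monotone in $\kappa$ and the limits are continuous. \qed

\subsection{Proof of Theorem~\ref{thm:size}: the construction}
Let $w=\lceil3R\rceil$. Take stages $S_0,\dots,S_{2k}$ with $|S_0|=2kw$, with $|S_h|=1$ for odd $h$, and with $|S_h|=w$ for even $h\geq2$. Then $m=3kw+k\leq k(9R+4)\leq10kR$. Couple each pair within $S_h$ with weight $1/|S_h|$. For $h<2k$, give each arc from $S_h$ to $S_{h+1}$ the weight $\theta^{2h+2}/|S_{h+1}|$, where $\theta\in(0,1)$ is small. Put $\kappa_h=\theta^{-2h-1}$.

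Fix $t>0$ and observe the walk at time $t\kappa_h$ as $\theta\to0$. Mixing within a stage, and leaving a stage before $S_h$, take time $o(\kappa_h)$. The probability of leaving $S_h$ or a later stage tends to zero. So a walk started in $S_0\cup\dots\cup S_h$ becomes uniform on $S_h$, and a walk started in a later stage becomes uniform on that stage. By~\eqref{eq:f} and bounded convergence,
\[
f(\kappa_h)\longrightarrow\frac{|S_0|+\dots+|S_h|}{|S_h|}+2k-h .
\]
For even $h$ the limit is at most $m/w+2k\leq6k$. For odd $h$ it is strictly larger than $2kw\geq6kR$. Hence~\eqref{eq:rev} holds for small $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:size}: the lower bound}
Let $z_1,\dots,z_m$ be the eigenvalues of $L$, with algebraic multiplicity, and let $x_j=\re z_j\geq0$. The theorem of \citet{DD46} (see also \citealp{Kellogg72}) states that for $m\geq2$ they satisfy $|\im z_j|\leq x_j\cot(\pi/m)$. In particular,
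\begin{equation}\label{eq:DD}
x_j\leq|z_j|\leq m\,x_j .
\end{equation}
Put $\psi(y)=\min\{y,1/y\}$, with $\psi(0)=0$. We measure how much of the spectrum is near the scale $1/\kappa$ by
\[
A(\kappa)=\sum_{j=1}^m\bigl[\psi(\kappa|z_j|)+\psi(\kappa x_j)\bigr].
\]
Changing $\kappa$ by a factor $C\geq1$ changes $A(\kappa)$ by a factor of at most $C$.

Schur's inequality $\nor{P_t}_F^2\geq\sum_je^{-2x_jt}$ gives $f(\kappa)\geq\sum_j(1+2\kappa x_j)^{-1}$. For $y>0$, the integral $\int_y^\infty\psi(t)\,dt/t$ equals $2-y$ if $y\leq1$ and $1/y$ otherwise. In both cases it is at most $4/(1+2y)$. Therefore
\begin{equation}\label{eq:total}
\int_{\kappa_0}^\infty A(\kappa)\,\frac{d\kappa}{\kappa}\leq8f(\kappa_0).
\end{equation}
We will charge the reversals to this integral. Write $G(s)=(sI+L)^{-1}$, so that $G(s)=\int_0^\infty e^{-st}P_t\,dt$ for $\re s>0$. For $\rho>0$ the matrix $\rho G(\rho)$ is stochastic.

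\begin{lemma}\label{lem:res}
If $A(1/\rho)\leq1/4$, then $|G(s)_{ij}|\leq2G(\rho)_{ij}$ for all $i,j$ and all complex $s$ with $|s|=\rho$.
\end{lemma}
\begin{proof}
By the matrix-forest theorem, each entry of the adjugate of $sI+L$ is a polynomial with non-negative coefficients. Its modulus at $s$ is thus at most its value at $\rho$. Let $\psi_j=\psi(|z_j|/\rho)$, so that $\sum_j\psi_j\leq1/4$. Then
\[
\frac{\det(\rho I+L)}{|\det(sI+L)|}\leq\prod_j\frac{1+\psi_j}{1-\psi_j}\leq\exp\Bigl(\frac83\sum_j\psi_j\Bigr)\leq e^{2/3}<2 .\qedhere
\]
\end{proof}

The next lemma deals with weakly damped oscillations. It is a quantitative form of the Perron--Frobenius argument that powers of a unimodular eigenfunction are again eigenfunctions.

\begin{lemma}\label{lem:harm}
Let $z\neq0$ be an eigenvalue of $L$ with real part $x$. Then $A(1/\rho)>10^{-3}$ for every $\rho\in[\,|z|,\,|z|^2/x\,]$.
\end{lemma}
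\begin{proof}
Since $L$ is real, we may take $z=x+\ii\omega$ with $\omega\geq0$. If $\omega\leq64x$, then $A(1/\rho)\geq|z|/\rho\geq x/|z|\geq1/65$. Assume from now on that $\omega>64x$.

Choose $\phi$ with $L\phi=z\phi$, and a vertex $i$, such that $\phi(i)=\max_j|\phi(j)|=1$. Let $X_t$ be the walk started at $i$, and put $Y_t=e^{\ii\omega t}\phi(X_t)$. Then $|Y_t|\leq1$ and $\bbE Y_t=e^{-xt}$, so
\[
\bbE|1-Y_t|^2\leq2-2e^{-xt}\leq2xt .
\]
Since $|1-Y_t^n|\leq n|1-Y_t|$, it follows that $|1-\bbE Y_t^n|\leq n\sqrt{2xt}$ for integers $n\geq1$.

Let $1\leq n\leq n_*:=\lfloor\omega/(64x)\rfloor$, and put $\sigma=n\omega/8$ and $s_n=\sigma-\ii n\omega$. With $\phi^n$ the entrywise power,
\[
\bigl|\sigma\,(G(s_n)\phi^n)(i)-1\bigr|=\Bigl|\sigma\int_0^\infty e^{-\sigma t}(\bbE Y_t^n-1)\,dt\Bigr|\leq n\sqrt{2x/\sigma}=\sqrt{16nx/\omega}\leq\frac12 .
\]
Hence $\sum_j|G(s_n)_{ij}|\geq1/(2\sigma)=4/(n\omega)>2/|s_n|$. The rows of $G(|s_n|)$ sum to $1/|s_n|$, so Lemma~\ref{lem:res} forces $A(1/|s_n|)>1/4$.

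Now $|s_n|=n\omega\sqrt{65/64}$, $n_*\geq\omega/(128x)$ and $\omega^2\leq|z|^2\leq\omega^2(1+64^{-2})$. These give $|s_1|\leq2|z|$ and $|s_{n_*}|\geq|z|^2/(128x)$. Consecutive moduli differ by a factor of at most $2$. So each $\rho$ in the stated interval is within a factor $128$ of some $|s_n|$, and $A(1/\rho)>1/512$.
\end{proof}

We also need to know that a combination of fast modes spends its energy early, whatever its coefficients. The following bound is a relative of Bernstein's inequality for model spaces~\citep{Dyakonov02}. We include a short proof.

\begin{lemma}\label{lem:delay}
Let $g$ have Laplace transform $\hat g(s)=Q(s)/\prod_{j=1}^n(s+\zeta_j)$, where $\re\zeta_j>0$ and $Q$ is a polynomial of degree less than $n$. Put $T=\sum_j2/\re\zeta_j$. Then for all $\kappa>0$,
\[
\int_0^\infty|g(t)|^2dt\leq e^{T/\kappa}\int_0^\infty e^{-t/\kappa}|g(t)|^2dt .
\]
\end{lemma}
\begin{proof}
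Write $\hat g=\Theta\hat h$, where
\[
\Theta(s)=\prod_j\frac{s-\bar\zeta_j}{s+\zeta_j},\qquad \hat h(s)=\frac{Q(s)}{\prod_j(s-\bar\zeta_j)} .
\]
The poles of $\hat h$ lie in the right half-plane. On the imaginary axis, $\hat h$ is therefore the transform of an exponentially decaying function $h$ supported on $t\leq0$. On that axis we also have $|\Theta|=1$ and
\[
-\frac{\Theta'(s)}{\Theta(s)}=\sum_j\frac{2\re\zeta_j}{|s+\zeta_j|^2}\leq T .
\]
The transform of $tg(t)$ is $-\hat g'$. Plancherel's identity, with $s=\ii\omega$, now gives
\[
\int t|g|^2dt=\frac1{2\pi}\int-\hat g'\,\overline{\hat g}\,d\omega=\frac1{2\pi}\int-\frac{\Theta'}{\Theta}|\hat g|^2d\omega+\int t|h|^2dt\leq T\int|g|^2dt .
\]
If $g\neq0$, apply Jensen's inequality to $e^{-t/\kappa}$ under the density proportional to $|g|^2$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\kappa_-<\kappa<\kappa_+$ with $A(\kappa_\pm)\leq1/4$. Suppose that every eigenvalue is either \emph{slow}, $\kappa_+|z_j|<1$, or \emph{fast}, $\kappa_-x_j>1$. Then $f(\kappa)<64\max\{f(\kappa_-),f(\kappa_+)\}$.
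\end{lemma}
\begin{proof}
Let $\mu$ be the maximum on the right. If $\kappa>\kappa_+/4$, then $f(\kappa)\leq4\mu$ by~\eqref{eq:basic}. So assume $\kappa\leq\kappa_+/4$. For a matrix function $H$ and $a>0$, put
\[
\nor{H}_a^2=\frac1a\int_0^\infty e^{-t/a}\nor{H_t}_F^2\,dt ,
\]
so that $\nor{P}_a^2=f(a)$. With $\rho=1/\kappa_+$, split $P_t=S_t+F_t$, where
\[
S_t=\frac1{2\pi\ii}\oint_{|s|=\rho}e^{st}G(s)\,ds .
\]
The contour encloses exactly those poles $-z_j$ which are slow.

By Lemma~\ref{lem:res} and then Jensen's inequality,
\[
\nor{S_t}_F\leq2e^{\rho t}\nor{\rho G(\rho)}_F\leq2e^{\rho t}\sqrt{f(\kappa_+)} .
\]
Thus $\nor{S}_a^2\leq4\mu/(1-2a\rho)\leq8\mu$ for all $a\leq\kappa_+/4$. In particular $\nor{F}_{\kappa_-}\leq(1+\sqrt8)\sqrt\mu$.

Each entry of $F_t$ satisfies the hypothesis of Lemma~\ref{lem:delay}, with the fast eigenvalues as the $\zeta_j$. Here $T/\kappa_-\leq2A(\kappa_-)\leq1/2$. Hence
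\[
\nor{F}_\kappa^2\leq\frac1{\kappa_-}\int_0^\infty\nor{F_t}_F^2\,dt\leq e^{1/2}\nor{F}_{\kappa_-}^2 .
\]
Combining the two parts,
\[
\sqrt{f(\kappa)}\leq\nor{S}_\kappa+\nor{F}_\kappa\leq\bigl(\sqrt8+e^{1/4}(1+\sqrt8)\bigr)\sqrt\mu<8\sqrt\mu .\qedhere
\]
\end{proof}

We can now count reversals. We work on the scale $u=\log\kappa$, and write $|\cdot|$ for the Lebesgue measure of a set. Let $u_0=\log\kappa_0$, $u_1=u_0+2\log m$, and
\[
E=\{u\geq u_0: A(e^u)>10^{-3}\}.
\]
By~\eqref{eq:total}, $|E|\leq8000f(\kappa_0)$.

For each $z_j\neq0$, put $a_j=-\log|z_j|$ and $\ell_j=\log(|z_j|/x_j)$. By~\eqref{eq:DD}, $0\leq\ell_j\leq\log m$. Define
\[
O=[u_1,\infty)\cap\bigcup_{z_j\neq0}[a_j,a_j+\ell_j].
\]
Suppose that $[a_j,a_j+\ell_j]$ meets $[u_1,\infty)$. Then $a_j-\ell_j\geq u_0$, and Lemma~\ref{lem:harm} shows that $[a_j-\ell_j,a_j]\subseteq E$. So $O$ is covered by finitely many intervals $[a_j-\ell_j,a_j+\ell_j]$, each of which has at least half of its measure in $E$. A minimal subfamily with the same union covers no point more than twice. It follows that $|O|\leq4|E|$.

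Consider the intervals $I_h=[\log\kappa_{2h-2},\log\kappa_{2h}]$, $h=1,\dots,k$, which have disjoint interiors. By~\eqref{eq:basic} and~\eqref{eq:rev}, $\kappa_{2h}\geq R\kappa_{2h-1}$, so $|I_h|\geq\log R>2$. At most $1+2\log m/\log R$ of these intervals therefore start before $u_1$. We claim that each of the others satisfies $|I_h\cap(E\cup O)|\geq1$.

Suppose first that $A(e^u)>1/4$ at some $u\in I_h$. Then $I_h$ contains a unit interval with endpoint $u$. On that interval $A>1/(4e)$, so it lies in $E$.

Suppose instead that $A(e^u)\leq1/4$ throughout $I_h$. If $I_h$ met none of the intervals $[a_j,a_j+\ell_j]$, then Lemma~\ref{lem:gap} would apply to $\kappa_{2h-2}<\kappa_{2h-1}<\kappa_{2h}$, contradicting $R\geq64$. So $I_h$ meets one of them. It contains neither endpoint of that interval, since $A(e^u)\geq1$ at both. Hence $I_h\subseteq O$, and the claim follows.

Summing over $h$ gives
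\[
k\leq5|E|+1+\frac{2\log m}{\log R}\leq4\cdot10^4f(\kappa_0)+1+\frac{2\log m}{\log R},
\]
which is~\eqref{eq:budget}. Finally, $1\leq f(\kappa_0)\leq f(\kappa_1)/R\leq m/R$. In particular $m\geq R$. Since $y/\log y$ increases for $y\geq e$, we get $\log m/\log R\leq m/R$. Therefore $k\leq40003\,m/R$, and so $m\geq10^{-5}kR$. \qed

\end{document}
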